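# Complexity Analysis of Merely Monotone Stochastic Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

General convergence rates for Stochastic Quasi-Variational Inequalities (SQVI) assume that the operator satisfies a growth condition and that the constraint set moves slowly. We determine what can be achieved with neither assumption. Consider a monotone operator and $m\ge2$ smooth convex constraints whose right-hand sides are arbitrary Lipschitz functions of the decision variable. For fixed Lipschitz constants and noise level, our method finds an $\epsilon$-solution with $m^{\epsilon^{-2-o(1)}}$ oracle calls and $\epsilon^{-4-o(1)}\log m$ samples, in any dimension and with no constraint qualification. It is therefore a polynomial-time approximation scheme. We prove that the exponent $2$ is optimal for all randomized algorithms, even for strongly monotone operators and known affine constraints. The results extend to general smooth nonlinear constraints, with $m$ replaced by the number of monotone maps needed to generate the constraint gradients. They determine the logarithm of the oracle complexity up to a factor $\epsilon^{-o(1)}$.

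## 1 Introduction

A Quasi-Variational Inequality (QVI) is a Variational Inequality (VI) whose feasible set depends on the unknown. It describes equilibria in which the decision of one agent restricts the options of the others. We study the stochastic problem of finding $x^*\in K(x^*)$ with

$$
\langle F(x^*),y-x^*\rangle\ge0\qquad\text{for all }y\in K(x^*). \tag{SQVI}
$$

Here $F(x)=\mathbb E[G(x,\xi)]$ is monotone, $X\subseteq\mathbb R^n$ is convex and compact, and

$$
K(x)=\{y\in X:\ g_i(x,y)\le0,\ i\in I\},
$$

where $I$ is finite and each $g_i(x,\cdot)$ is convex.

The usual rate analysis starts from a condition on the projections,

$$
\|\mathcal P_{K(x)}[u]-\mathcal P_{K(x')}[u]\|\le\gamma\|x-x'\|, \tag{1}
$$

with $\gamma$ small enough to produce a contraction. For a $\mu$-strongly monotone, $L$-Lipschitz operator, Nesterov and Scrimali [21] obtain a linear rate when $\gamma<\mu/L$. Related deterministic and stochastic results appear in [3, 13, 19, 25]. Alizadeh and Jalilzadeh [1] weaken strong monotonicity to quadratic growth with modulus $\mu$, under the condition

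$$
\gamma+\sqrt{1-\mu^2/L^2}<1. \tag{2}
$$

They ask whether any rate, even a sublinear one, survives without (2). They also propose the merely monotone and weakly monotone cases for further study.

Outside the contractive regime, there are asymptotic results for special classes [11] and rates for structured generalized Nash games [2, 15]. There are also obstacles. Approximate QVIs are PPAD-complete [16], and Bernasconi, Castiglioni, Celli and Farina [7] prove hardness with a monotone operator and linear constraints. Once their instances are scaled to unit radius and unit operator bound, however, the required accuracy is inverse polynomial in the dimension. This leaves open whether a fixed accuracy can be reached in polynomial time. To our knowledge, no general guarantee better than exhaustive search was available.

### 1.1 Outline of the Paper

Section 2 describes models covered by our results, and Section 3 summarizes the results. Section 4 contains the assumptions and tools. Section 5 presents and analyzes the method, and Section 6 proves the lower bounds. Section 7 concludes. Two proofs are deferred to the appendix.

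## 2 Applications

Our bounds depend on a *dictionary*: a family of $m$ monotone maps whose convex hull contains the constraint gradients at every point (Definition 1). The following models have small dictionaries. In each, we assume smooth, suitably scaled data and nonempty sets $K(x)$.

### 2.1 Generalized Nash Equilibrium

Suppose that player $i$ minimizes a convex expected cost subject to

$$
\phi_{il}(x_i)\le h_{il}(x_{-i}),\qquad l=1,\dots,m_i,
$$

and that the game has a monotone pseudo-gradient $F$. The functions $\phi_{il}$ are convex, while the $h_{il}$ need only be Lipschitz. The constraints need not be shared or jointly convex. The gradients of the $\phi_{il}$ form a dictionary of size $\sum_i m_i$. This includes the constraints $B_ix_i+C_ix_{-i}=d_i$ considered in [1].

### 2.2 Bilevel Optimization

In the over-parameterized regression game of [1], player $i$ optimizes a secondary objective over the minimizers of $\|A_iy_i+A_{-i}x_{-i}-b\|^2$. If this inner minimum is taken over the strategy set $X_i$, then

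$$
K_i(x_{-i})=\{y_i\in X_i:\ A_iy_i=\mathcal P_{A_iX_i}[b-A_{-i}x_{-i}]\}.
$$

The right-hand side is Lipschitz in $x_{-i}$. The dictionary has two elements per player and data point, however many features there are.

### 2.3 Saddle Point Problems with Coupling Constraints

Consider the equilibrium problem for a convex-concave function $f(u,w)$ under the constraint $\sum_{l=1}^q\phi_l(u)\psi_l(w)\le1$, where $\phi_l,\psi_l$ are nonnegative and convex. This constraint is usually not jointly convex. The zero map and the maps $(\nabla\phi_l,0)$ and $(0,\nabla\psi_l)$ form a dictionary of size $2q+1$.

## 3 Contributions

Let $\kappa$ be the Lipschitz constant of the constraints in their first argument. It may be arbitrarily large.

**A dimension-free rate.** Theorem 1 solves (SQVI) without a growth condition, without (1) or (2), and without a constraint qualification. After $\mathsf N$ oracle calls, the expected gap is at most $(\log(m+1)/\log\mathsf N)^{1/2-o(1)}$. The number of samples is polynomial in $1/\epsilon$ and logarithmic in $m$ and $\kappa$.

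**A matching lower bound.** Define

$$
d_\star=\min\left\{n,\ m,\ \frac{\log(2+m\epsilon^2)}{\epsilon^2}\right\}. \tag{3}
$$

For fixed $L$ and $\kappa\gtrsim\epsilon$, Theorem 2 shows that the logarithm of the oracle complexity is $d_\star\log(2+\kappa)$, up to a factor $\epsilon^{-o(1)}$.

**An answer to the question in [1].** A sublinear rate is thus possible without (2). Theorem 3 shows that its exponent cannot be improved uniformly in $n$ and $m$, even if strong monotonicity and (1) are retained. Corollary 2 shows that weakly monotone problems admit no dimension-free rate.

The closest algorithmic precedents enumerate sparse strategies in games [6, 10, 18]. They rely on a strategy set with few vertices. Our $X$ may be a Euclidean ball, so we sparsify the multipliers instead and use monotonicity to recover the decision. To reach the optimal exponent, we interleave recursive regularization [4, 8] with the stable encoder and decoder of Cohen, DeVore, Petrova and Wojtaszczyk [9]. The result is a continuous approximate solution map with a small range, to which a fixed point theorem applies.

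The lower bounds adapt the hidden-path construction of Hirsch, Papadimitriou and Vavasis [12] and its randomized and Euclidean versions [5, 24]. Theorem 3 also uses the idea of imitation through constraints from [7].

## 4 Preliminaries

### 4.1 Notations

Norms are Euclidean unless indicated. The closed unit ball is $\mathbb B$, or $\mathbb B^d$ when the dimension matters. We write $\mathcal P_X$ for the projection onto $X$ and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\Delta$ be the probability simplex on $\{0,\dots,m\}$. Let $\Delta_k$ consist of its points whose coordinates are multiples of $1/k$, so that $|\Delta_k|\le(m+1)^k$.

We scale the problem so that $0\in X\subseteq\mathbb B$ and so that $F$ and the constraint gradients have norm at most $1$. Accuracy is measured in these units. Throughout, $L\ge1$.

### 4.2 Dictionary Property

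**Definition 1.** A *dictionary of size $m$* is a family of monotone, $L$-Lipschitz maps $H_1,\dots,H_m:X\to\mathbb B$ such that

$$
\nabla_yg_i(x,x)\in\operatorname{conv}\{H_1(x),\dots,H_m(x)\}\qquad\text{for all }x\in X,\ i\in I.
$$

We put $H_0=F$ and $H_\lambda=\sum_{j=0}^m\lambda_jH_j$ for $\lambda\in\Delta$.

If $g_i(x,y)=\phi_i(y)-h_i(x)$, we can take $H_i=\nabla\phi_i$, and $m$ is the number of constraints. Every system of smooth constraints has a dictionary of size at most $5^n$ after the $g_i$ are divided by $2$. Indeed, the unit sphere has a $1/2$-net of that size, its convex hull contains $\mathbb B/2$, and constant maps are monotone.

### 4.3 Assumptions and Technical Lemmas

**Assumption 1.** The operator $F:X\to\mathbb B$ is monotone and $L$-Lipschitz. For every $x\in X$, $\mathbb E[G(x,\xi)]=F(x)$ and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\nu^2$.

**Assumption 2.** For all $x,y\in X$ and $i\in I$:

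(i) $K(x)$ is nonempty;

(ii) $g_i(x,\cdot)$ is convex and differentiable, and on $X$ its gradient is $L$-Lipschitz and bounded by $1$;

(iii) $g_i(\cdot,y)$ and $\nabla_yg_i(\cdot,y)$ are $\kappa$-Lipschitz on $X$.

**Assumption 3.** A dictionary of size $m\ge1$ is available.

One *oracle call* returns one of the following: a value $G(x,\xi)$, a value $H_j(x)$, a projection onto $X$, or the constraint values and their gradients in $y$ at one point. Samples $\xi$ are independent, and one sample may be evaluated at several points. This reuse matters only for the bound on the number of samples.

**Definition 2 (Gap function).** For $x\in X$, let

$$
\operatorname{Gap}(x)=\max\Big\{\max_{i\in I}g_i(x,x),\ \max_{y\in K(x)}\langle F(x),x-y\rangle\Big\}.
$$

We call $x$ an *$\epsilon$-solution* if $\operatorname{Gap}(x)\le\epsilon$.

The gap lies in $[0,2]$ and vanishes exactly at the solutions of (SQVI). Corollary 2 explains why we do not use the distance to the solution set.

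**Remark 1.** Suppose that $x$ is an $\epsilon$-solution and that some $\bar y\in X$ has $g_i(x,\bar y)\le-\varsigma<0$ for all $i$. Then $\tilde x=(\varsigma x+\epsilon\bar y)/(\varsigma+\epsilon)$ lies in $K(x)$, within $2\epsilon/\varsigma$ of $x$. Testing the projection inequality at $\tilde x$ gives

$$
\|x-\mathcal P_{K(x)}[x-F(x)]\|^2\le\epsilon+6\epsilon/\varsigma.
$$

In a convex game, testing the gap at $(y_i,\tilde x_{-i})$ shows that no player can gain more than $\epsilon+2\epsilon/\varsigma$.

We use Kakutani's fixed point theorem and the following two classical results.

**Lemma 1.** (a) [17] A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

(b) [14] Given $N$ points in $\mathbb R^n$, a suitably scaled Gaussian matrix $\Phi$ with $\lceil C\log(2N)\rceil$ rows satisfies, with probability at least $1/2$,

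$$
\|y-y'\|\le\|\Phi(y-y')\|\le2\|y-y'\|\qquad\text{for all pairs of these points.} \tag{4}
$$

For $\lambda\in\Delta$, $M>0$ and $v\in X$, let $J(\lambda,M,v)$ be the unique solution $y\in X$ of the strongly monotone VI

$$
\langle H_\lambda(y)+M(y-v),z-y\rangle\ge0\qquad\text{for all }z\in X. \tag{5}
$$

**Lemma 2.** (a) The maps $v\mapsto J(\lambda,M,v)$ and $v\mapsto v-J(\lambda,M,v)$ are nonexpansive.

(b) $\|J(\lambda,M,v)-J(\lambda',M,v)\|\le\|\lambda-\lambda'\|_1/M$.

(c) For all $\lambda,M,v$ and $k\ge1$, some $\lambda'\in\Delta_k$ satisfies $\|J(\lambda,M,v)-J(\lambda',M,v)\|\le1/(M\sqrt k)$.

*Proof.* Let $y=J(\lambda,M,v)$ and $y'=J(\lambda',M,v')$. Adding the two instances of (5) and using the monotonicity of $H_{\lambda'}$ gives

$$
M\|y'-y\|^2\le\langle H_\lambda(y)-H_{\lambda'}(y)+M(v'-v),\,y'-y\rangle.
$$

For $\lambda'=\lambda$ this is firm nonexpansiveness, which implies (a). For $v'=v$ it gives $M\|y'-y\|\le\|H_\lambda(y)-H_{\lambda'}(y)\|$, which implies (b).

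For (c) we use Maurey's argument [22]. If $\lambda'$ is the empirical distribution of $k$ independent indices drawn from $\lambda$, then $\mathbb E\|H_\lambda(y)-H_{\lambda'}(y)\|^2\le1/k$. Some realization attains this bound. ∎

The next lemma is a standard stochastic approximation estimate. It is proved in Appendix A.

**Lemma 3.** Let $\beta,\delta\in(0,1)$, and fix $N$ triples $(\lambda,M,v)$. One common batch of at most $C(1+\nu^2)\beta^{-2}\log(2N/\delta)$ samples suffices to compute, with probability at least $1-\delta$, a point of $X$ within $\beta/M$ of each $J(\lambda,M,v)$. Each triple uses one stochastic evaluation of $H_\lambda$ and one projection per sample. A batch of the same size estimates $F$ to within $\beta$ at $N$ fixed points, with the same probability.

## 5 Proposed Method

A KKT point of (SQVI) solves the monotone VI on $X$ with operator $H_\lambda$, for some unknown $\lambda$. A first attempt is to regularize with $M\approx\epsilon$ and try every $\lambda\in\Delta_k$. Lemma 2 then locates the regularized solution to within $1/(\epsilon\sqrt k)$. Since we need it to within about $\epsilon/(L+\kappa)$, this leads to $k\approx(L+\kappa)^2\epsilon^{-4}$.

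To do better, we increase $M$ geometrically and recenter the regularizer near the previous solution. Recentering at the nearest enumerated point would be discontinuous in $\lambda$, whereas the existence of a good $\lambda$ rests on a fixed point argument. We therefore round continuously onto a low-dimensional surface through the enumerated points. Algorithm 1 lists a fine net of this surface.

> **Algorithm 1: $\operatorname{Fill}(\mathcal Y,\zeta)$**
>
> **Input:** $\mathcal Y=\{y^1,\dots,y^N\}\subseteq X$ and $\zeta\in(0,1)$.
>
> (1) Draw $\Phi$ as in Lemma 1(b) until (4) holds. Let $d$ be its number of rows. Put $z^j=\Phi(y^j-y^1)$ and $Z=4\mathbb B^d$.
>
> (2) Form a $(\zeta/8)^2$-net of $Z$ with at most $(C/\zeta^2)^d$ points, by projecting nearby points of a cubic lattice onto $Z$.
>
> (3) For each $z$ in the net, compute a point of $X$ within $\zeta/2$ of
> $$D(z)=\operatorname*{argmin}_{y\in X}\ \max_{j\le N}\big\{\|y-y^j\|^2-\|z-z^j\|^2\big\}.$$
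>
> **Output:** the set of computed points.

The objective in step (3) is $2$-strongly convex and $4$-Lipschitz on $X$, so $O(\zeta^{-2})$ projected subgradient steps suffice.

Without a constraint qualification, the gap can be discontinuous. We therefore compare candidates through a Lipschitz merit function. Let

$$
\hat g_i(x,y)=g_i(x,x)+\langle\nabla_yg_i(x,x),y-x\rangle,
$$

$$
R(x,u)=\max\Big\{\max_i g_i(x,x),\ \max_{y\in X}\min\big\{\langle u,x-y\rangle,\ \epsilon-\max_i\hat g_i(x,y)\big\}\Big\}.
$$

The maximization over $y$ is a concave problem on the fixed set $X$.

For $\epsilon\in(0,1)$, the parameters of the method are

$$
\Lambda=\log\frac{32L}{\epsilon},\qquad s=1+\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\qquad r=e^{\Lambda/(s-1)},\qquad M_\ell=\frac{\epsilon r^{\ell-1}}{32},
$$

$$
\beta=\frac{\epsilon}{144sr},\qquad k=\lceil\beta^{-2}\rceil,\qquad \zeta_1=\dots=\zeta_{s-1}=\frac\beta L,\qquad \zeta_s=\frac{\epsilon}{64(L+\kappa)}.
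$$

In particular, $M_1=\epsilon/32$ and $M_s=L$.

> **Algorithm 2: List method for SQVI (List-SQVI)**
>
> **Input:** $\epsilon,\delta\in(0,1)$. Set $\mathcal V_1=\{0\}$. Each use of Lemma 3 takes a fresh batch and has failure probability $\delta/(s+1)$.
>
> **for** $\ell=1,\dots,s$ **do**
>
> (1) Estimate $J(\lambda,M_\ell,v)$ to within $\beta/M_\ell$ for all $\lambda\in\Delta_k$ and $v\in\mathcal V_\ell$. Let $\mathcal Y_\ell$ be the set of estimates.
>
> (2) $\mathcal U_\ell\gets\operatorname{Fill}(\mathcal Y_\ell,\zeta_\ell)$.
>
> (3) If $\ell<s$, set $\mathcal V_{\ell+1}\gets\{v/r+(1-1/r)u:\ v\in\mathcal V_\ell,\ u\in\mathcal U_\ell\}$.
>
> **end for**
>
> (4) For each $x\in\mathcal U_s$, find an estimate $\hat F(x)$ within $\beta$ of $F(x)$, and compute $R(x,\hat F(x))$ to within $\epsilon/32$.
>
> **Output:** a point of $\mathcal U_s$ with the smallest computed value.

### 5.1 Convergence Analysis

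We begin with the rounding map behind Algorithm 1. The construction is that of [9], with an explicit decoder.

**Lemma 4.** Let $\mathcal U=\operatorname{Fill}(\mathcal Y,\zeta)$. Then $\log|\mathcal U|\le C\log(2|\mathcal Y|)\log(2/\zeta)$. Moreover, there is a continuous $\pi:X\to X$ such that, for every $y\in X$,

$$
\|\pi(y)-y\|\le3\operatorname{dist}(y,\mathcal Y),\qquad \operatorname{dist}(\pi(y),\mathcal U)\le\zeta.
$$

*Proof.* The size bound follows from step (2) and $d\le C\log(2|\mathcal Y|)$.

Let $f_z$ be the objective defining $D(z)$. By (4), the map $z^j\mapsto y^j$ is nonexpansive. Extend it by Lemma 1(a) and project its value at $z$ onto $X$. This gives a point at which $f_z\le0$. Hence

$$
\|D(z)-y^j\|\le\|z-z^j\|\qquad\text{for all }j.
$$

All $z^j$ lie in $Z$, so $|f_z-f_{z'}|\le16\|z-z'\|$ for $z,z'\in Z$. By strong convexity,

$$
2\|D(z)-D(z')\|^2\le f_z(D(z'))-f_z(D(z))+f_{z'}(D(z))-f_{z'}(D(z'))\le32\|z-z'\|.
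$$

Thus $D$ is continuous on $Z$, and every point of $D(Z)$ is within $4(\zeta/8)+\zeta/2=\zeta$ of $\mathcal U$.

Next, extend $y^j\mapsto z^j$ and project onto $Z$ to obtain a $2$-Lipschitz map $E:X\to Z$. Put $\pi=D\circ E$. For every $j$,

$$
\|\pi(y)-y\|\le\|E(y)-z^j\|+\|y^j-y\|\le3\|y-y^j\|.\qquad∎
$$

Call $\chi:\Delta\to X$ a *selection* if it is continuous and

$$
\langle H_\lambda(\chi(\lambda)),\chi(\lambda)-y\rangle\le\epsilon/4\qquad\text{for all }\lambda\in\Delta,\ y\in X. \tag{6}
$$

The next lemma replaces the contraction argument of earlier analyses. Its weights are a continuous version of Polyak's switching rule [23].

**Lemma 5.** Let $\chi$ be a selection, and let $\mathcal U\subseteq X$ be a finite set with $\operatorname{dist}(\chi(\lambda),\mathcal U)\le\zeta_s$ for all $\lambda$. If step (4) of Algorithm 2 is applied to $\mathcal U$ and its estimates are accurate, then the output is an $\epsilon$-solution.

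*Proof.* Write $R(x)=R(x,F(x))$.

*A small merit value is a certificate.* If $y\in K(x)$, convexity gives $\hat g_i(x,y)\le0$, so $\epsilon-\max_i\hat g_i(x,y)\ge\epsilon$. Hence $R(x)<\epsilon$ forces $\langle F(x),x-y\rangle<\epsilon$. It also forces $\max_ig_i(x,x)<\epsilon$. So $R(x)<\epsilon$ implies that $x$ is an $\epsilon$-solution.

*The range of $\chi$ contains a point of small merit.* Let $\theta_0(x)$ and $\theta_i(x)$, $i\in I$, be weights with sum $1$ that are proportional to

$$
\big(3\epsilon/4-\max_ig_i(x,x)\big)_+\qquad\text{and}\qquad\big(g_i(x,x)-\epsilon/2\big)_+,
$$

respectively. These numbers never vanish simultaneously, so the weights are continuous. The field

$$
V(x)=\theta_0(x)F(x)+\sum_{i\in I}\theta_i(x)\nabla_yg_i(x,x)
$$

is continuous and lies in $\operatorname{conv}\{H_0(x),\dots,H_m(x)\}$. Therefore the map

$$
\lambda\mapsto\{\lambda'\in\Delta:\ H_{\lambda'}(\chi(\lambda))=V(\chi(\lambda))\}
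$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\lambda$. Put $x=\chi(\lambda)$ and $\theta=\theta(x)$.

By (6), $\langle V(x),x-y\rangle\le\epsilon/4$ for all $y\in X$. Since $\theta_i>0$ implies $g_i(x,x)>\epsilon/2$, we get

$$
\theta_0\langle F(x),x-y\rangle+\sum_{i\in I}\theta_i\big(\epsilon/2-\hat g_i(x,y)\big)\le\epsilon/4\qquad\text{for all }y\in X. \tag{7}
$$

If $\theta_0=0$, any $y\in K(x)$ would make the left side at least $\epsilon/2$. So $\theta_0>0$, which means $\max_ig_i(x,x)<3\epsilon/4$. Now add $(1-\theta_0)\epsilon/2$ to (7). For every $y$, a convex combination of $\langle F(x),x-y\rangle$ and the numbers $\epsilon-\hat g_i(x,y)$ is then at most $3\epsilon/4$, and so is their minimum. Hence $R(x)\le3\epsilon/4$.

*Passing to the list.* For fixed $y$, the functions $g_i(x,x)$, $\langle F(x),x-y\rangle$ and $\hat g_i(x,y)$ are Lipschitz in $x$ with constants $1+\kappa$, $2L+1$ and $2+2L+3\kappa$. So $R$ is $4(L+\kappa)$-Lipschitz, and some point of $\mathcal U$ has $R\le13\epsilon/16$.

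Finally, $R(x,u)$ is $2$-Lipschitz in $u$. Each value computed in step (4) is therefore within $2\beta+\epsilon/32\le\epsilon/16$ of $R(x)$. The output has $R\le15\epsilon/16<\epsilon$. ∎

For a sufficiently large absolute constant $C$, put

$$
\omega=\exp\big(C\sqrt{\Lambda\log\Lambda}\big)=(L/\epsilon)^{o(1)},\qquad \Theta=\frac{\omega\,\log(m+1)\,\log(2+\kappa)}{\epsilon^2}.
$$

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1)$.

(i) Algorithm 2 returns an $\epsilon$-solution with probability at least $1-\delta$.

(ii) It makes at most $(1+\nu^2)e^{\Theta}\log(2/\delta)$ oracle calls. Its expected arithmetic cost is polynomial in this bound, $n$ and $|I|$.

(iii) It draws at most $(1+\nu^2)\,\omega\,\epsilon^{-2}\big(\Theta+\log(1/\delta)\big)$ samples.

*Proof.* (i) Each batch is drawn after the quantities to be estimated have been fixed. So all estimates are accurate with probability at least $1-\delta$. Fix such an outcome, and let $\pi_\ell$ be the map given by Lemma 4 at stage $\ell$. For $\lambda\in\Delta$, define $v_1=0$ and

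$$
y_\ell=J(\lambda,M_\ell,v_\ell),\qquad u_\ell=\pi_\ell(y_\ell),\qquad v_{\ell+1}=v_\ell/r+(1-1/r)u_\ell.
$$

By Lemmas 2 and 4, these points of $X$ depend continuously on $\lambda$, and $\operatorname{dist}(u_\ell,\mathcal U_\ell)\le\zeta_\ell$. By Lemma 5, it suffices to show that $\chi(\lambda)=u_s$ satisfies (6).

The point $v_{\ell+1}$ and the set $\mathcal V_{\ell+1}$ are formed by the same convex combination. By induction,

$$
\operatorname{dist}(v_\ell,\mathcal V_\ell)\le\beta/L\le\beta/M_\ell\qquad(\ell\le s).
$$

In $J(\lambda,M_\ell,v_\ell)$, first replace $v_\ell$ by a nearest point of $\mathcal V_\ell$. Then replace $\lambda$ by a point of $\Delta_k$ from Lemma 2(c), and then replace $J$ by its estimate. Each replacement costs at most $\beta/M_\ell$. Hence $\operatorname{dist}(y_\ell,\mathcal Y_\ell)\le3\beta/M_\ell$, and Lemma 4 gives

$$
\|u_\ell-y_\ell\|\le9\beta/M_\ell. \tag{8}
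$$

We next bound $e_\ell=M_\ell\|y_\ell-v_\ell\|$, starting from $e_1\le\epsilon/32$. Let $\tilde v=v_\ell/r+(1-1/r)y_\ell$. Then $M_{\ell+1}(y_\ell-\tilde v)=M_\ell(y_\ell-v_\ell)$, so (5) shows that $J(\lambda,M_{\ell+1},\tilde v)=y_\ell$. The second assertion of Lemma 2(a), together with (8), yields

$$
e_{\ell+1}\le M_{\ell+1}\|\tilde v-y_\ell\|+M_{\ell+1}\|v_{\ell+1}-\tilde v\|\le e_\ell+9r\beta.
$$

Thus $e_s\le\epsilon/32+9(s-1)r\beta$.

By (5), $\langle H_\lambda(y_s),y_s-y\rangle\le2e_s$ for all $y\in X$. The function $x\mapsto\langle H_\lambda(x),x-y\rangle$ is $3L$-Lipschitz. Using (8) with $M_s=L$, we obtain

$$
\langle H_\lambda(u_s),u_s-y\rangle\le2e_s+27\beta\le\frac{\epsilon}{16}+27sr\beta=\frac\epsilon4.
$$

This proves (i).

(ii) and (iii). Let $b_\ell=\log\big(2|\mathcal V_\ell|(m+1)^k\big)$. Then $\log(2|\mathcal Y_\ell|)\le b_\ell$ and $b_1\le2k\log(m+1)$. For $\ell<s$ we have $\log(2/\zeta_\ell)\le C\Lambda$, so Lemma 4 gives

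$$
b_{\ell+1}\le b_\ell+\log|\mathcal U_\ell|\le C\Lambda\, b_\ell.
$$

Also, $\log(2/\zeta_s)\le C\Lambda\log(2+\kappa)$. Hence the logarithm of the size of every list, and of the number of subproblems in every stage, is at most

$$
\Theta_0=(C\Lambda)^s\,s^2r^2\,\epsilon^{-2}\log(m+1)\log(2+\kappa).
$$

By the choice of $s$, both $s\log(C\Lambda)$ and $\log r$ are $O(\sqrt{\Lambda\log\Lambda})$.

By Lemma 3, each of the $s+1$ batches has size at most $C(1+\nu^2)s^2r^2\epsilon^{-2}(\Theta_0+\log(1/\delta))$. This gives (iii).

A stochastic evaluation of $H_\lambda$ with $\lambda\in\Delta_k$ takes at most $k$ calls. Each value of $D$ takes $O(\zeta_\ell^{-2})$ projections. Each value of $R$ takes one constraint call and $O(\epsilon^{-2})$ projected subgradient steps. The total is at most $(1+\nu^2)e^{C\Theta_0}\log(2/\delta)$, which gives the bound in (ii). The remaining operations are polynomial in $n$, $|I|$ and the list and batch sizes, and each $\Phi$ needs at most two draws on average. ∎

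**Corollary 1 (Rate of convergence).** Fix $L,\kappa,\nu$. With a budget of $\mathsf N$ oracle calls, Algorithm 2 can return $x$ with

$$
\mathbb E[\operatorname{Gap}(x)]\le\left(\frac{\log(m+1)}{\log\mathsf N}\right)^{1/2-o(1)}.
$$

The $o(1)$ term vanishes as the ratio tends to $0$, uniformly in $n$ and $m$.

*Proof.* Take $\delta=\epsilon$. Since the gap is at most $2$, its expectation is at most $3\epsilon$. The logarithm of the number of calls is at most $\epsilon^{-2-o(1)}\log(m+1)$. Solving for $\epsilon$ gives the claim. ∎

**Remark 2.** The constraints are first queried in step (4). With probability at least $1-\delta$, the single list $\mathcal U_s$ therefore contains an $\epsilon$-solution for every constraint system that satisfies Assumption 2 with the given dictionary and constants.

## 6 Lower Bounds

The bounds below hold for randomized algorithms and without noise. They remain valid if a constraint call at $x$ reveals the entire functions $g_i(x,\cdot)$, so they also cover methods that project onto $K(x)$. They rest on the following lemma, which is proved in Appendix B.

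**Lemma 6.** Let $d\ge32$ and $0<\sigma\le10^{-3}$. There is a random map $T:\mathbb R^d\to\mathbb B^d$ with two properties.

(a) Each coordinate of $T$ is $800/(\sigma\sqrt d)$-Lipschitz.

(b) An algorithm that evaluates $T$ at most $\sigma^{-d/32}$ times finds a point $z$ with $\|T(z)-z\|<\sigma/100$ with probability at most $1/10$.

Unless stated otherwise, we take $\sigma=10^{-3}$. Then $T$ is $\Gamma$-Lipschitz with $\Gamma=8\cdot10^5$, and the tolerance in (b) is $\rho_0=10^{-5}$.

We also need a small set of linear constraints that controls the Euclidean norm. Let $\eta\in[\epsilon^2,1]$ satisfy $\eta d_\star\ge416$, with $d_\star$ as in (3). Set

$$
B=\big\lfloor\min\{n/2,\ m/5,\ \eta\epsilon^{-2}\}\big\rfloor,\qquad b=\big\lfloor\min\{n/(2B),\ \log_5(m/B)\}\big\rfloor,\qquad d=Bb.
$$

Then $B,b\ge1$, and

$$
2d\le n,\qquad B5^b\le m,\qquad \epsilon\sqrt B\le\sqrt\eta,\qquad d\ge\eta d_\star/13\ge32. \tag{9}
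$$

Only the last claim needs an argument. If the minimum defining $B$ is one of its first two terms, then $B\ge d_\star/10$. Otherwise $B\ge\eta/(2\epsilon^2)$ and $m/B\ge\max\{5,m\epsilon^2\}\ge\sqrt{2+m\epsilon^2}$, and the claim follows from $8\log5<13$.

Split $\mathbb R^d$ into $B$ blocks of size $b$. In each block choose a $1/2$-net of the unit sphere with at most $5^b$ points. Their union $\mathcal A$ has at most $m$ elements. Every $z\in\mathbb R^d$ has a block of norm at least $\|z\|/\sqrt B$, so

$$
\max_{a\in\mathcal A}\langle a,z\rangle\ge\frac{\|z\|}{2\sqrt B}. \tag{10}
$$

Instances of dimension below $n$ are placed in a coordinate subspace of $\mathbb R^n$.

Let $\mathsf N_\star$ be the least number of oracle calls with which some algorithm finds an $\epsilon$-solution, with probability at least $2/3$, on every instance satisfying Assumptions 1–3 with parameters $n,m,L,\kappa$ and $\nu\le1$.

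**Theorem 2.** If $\epsilon\le c$, $\kappa\ge C\epsilon$ and $d_\star\ge C$, then

$$
c\,d_\star\log(2+\kappa)\ \le\ \log\mathsf N_\star\ \le\ \omega\,d_\star\log(2+\kappa).
$$

The lower bound holds even if $F$ is constant, the constraints are affine in $y$, and one known point satisfies all constraints with slack $1/8$ for every $x$.

*Proof.* *Upper bound.* We have

$$
\log(m+1)\le\log(2+m\epsilon^2)+2\log(1/\epsilon)\le C\Lambda\log(2+m\epsilon^2).
$$

After enlarging the constant in $\omega$, Theorem 1 handles the third term in (3).

For the other two terms, apply Lemma 5 to $\chi(\lambda)=J(\lambda,\epsilon/8,0)$, which is a selection by (5) and Lemma 2(b). One admissible list is a $\zeta_s$-net of $X$, of size at most $(C/\zeta_s)^n$. Another is obtained by estimating $\chi$ to within $\zeta_s/2$ on an $\ell_1$-net of $\Delta$ with mesh $\epsilon\zeta_s/16$, which has size at most $(C/(\epsilon\zeta_s))^{m+1}$. Together with Lemma 3, these lists give $\log\mathsf N_\star\le C\min\{n,m\}\,\Lambda\log(2+\kappa)$.

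*Lower bound.* Take $\eta=(\rho_0/25)^2$ and $\alpha=25\epsilon\sqrt B/\rho_0$, so that $\alpha\le1$ by (9). On $X=\frac14\mathbb B^d\times[0,\frac12]$, write $x=(w,t)$ and $y=(w',t')$. Define

$$
F(x)=(0,1),\qquad g_a(x,y)=\tfrac12\Big(\alpha\big\langle a,\,w'-\tfrac14T(4w)\big\rangle-t'\Big),\qquad a\in\mathcal A.
$$

The constant gradients form a dictionary, and $y=(0,\frac12)$ has slack $1/8$. Each $a$ is supported on $b$ coordinates, so $\langle a,T(\cdot)\rangle$ is $\Gamma/\sqrt B$-Lipschitz by Lemma 6(a). Hence $g_a(\cdot,y)$ is Lipschitz with constant $\alpha\Gamma/(2\sqrt B)\le C\epsilon\le\kappa$.

Let $x$ be an $\epsilon$-solution and put $z=4w$. Since $(\frac14T(z),0)\in K(x)$, we have $t\le\epsilon$. The inequalities $g_a(x,x)\le\epsilon$ then give $\alpha\langle a,z-T(z)\rangle\le12\epsilon$ for all $a$. By (10),

$$
\|z-T(z)\|\le24\epsilon\sqrt B/\alpha<\rho_0.
$$

Each oracle call can be simulated with at most one evaluation of $T$. Lemma 6 gives $\log\mathsf N_\star\ge cd\ge cd_\star$. This proves the claim for $\kappa\le10^{12}$.

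For $\kappa>10^{12}$, take $T$ from Lemma 6 with $\sigma=\kappa^{-1/4}$. In the instance above, replace $T$ by

$$
\bar T(z)=z+\tfrac12\mathcal P_{\mathbb B}\Big[\tfrac{100}{\sigma}\big(T(2z)-2z\big)\Big].
$$

The point $\bar T(z)$ lies on the ray from $z$ through $\frac12T(2z)$, within $1/2$ of $z$. It is thus either between these two points or within $1/2$ of $\frac12T(2z)$. In both cases $z\in\mathbb B$ implies $\bar T(z)\in\mathbb B$.

The Lipschitz constant of $\bar T$ is at most $1+\frac{100}{\sigma}(\frac{800}\sigma+1)\le\sigma^{-4}=\kappa$, so the instance is admissible. An $\epsilon$-solution gives $\|\bar T(z)-z\|<\rho_0<1/2$, and hence $\|T(2z)-2z\|<\sigma/100$. Lemma 6 gives $\mathsf N_\star\ge\kappa^{d/128}$. ∎

**Remark 3.** The condition $\kappa\ge C\epsilon$ excludes, up to a constant factor, only the case in which the constraints can be frozen. The set $\{y\in X:g_i(0,y)\le\kappa,\ i\in I\}$ contains every $K(x)$. A solution of the ordinary VI on this set therefore has gap at most $2\kappa$.

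In Theorem 2 the difficulty is hidden in the constraints. The next result places it in the operator. Its instances satisfy (1) and are strongly monotone, so they also have the quadratic growth property of [1].

**Theorem 3.** Let $0<\gamma\le1$, $\epsilon\le c\gamma^2$ and $\gamma^4d_\star\ge C$. There is a fixed, known system of at most $m$ constraints, affine in $(x,y)$, that satisfies (1) and Assumptions 2–3 with $\kappa=\gamma$ and has the following property. Any algorithm that finds an $\epsilon$-solution with probability at least $2/3$ for every $1$-Lipschitz, $c\gamma^2$-strongly monotone $F:X\to\mathbb B$ needs at least $\exp(c\gamma^4d_\star)$ evaluations of $F$.

For $n\ge m\ge\epsilon^{-3}$, this is at least $m^{c\gamma^4/\epsilon^2}$.

*Proof.* Take $\eta=c_0^2\gamma^4$, where $c_0$ is a small absolute constant. On $X=\frac12\mathbb B^d\times\frac\gamma2\mathbb B^d$, write $x=(u,w)$ and $y=(u',w')$. Let $g_a(x,y)=\langle a,w'-\gamma u\rangle$ for $a\in\mathcal A$. By (10), $K(x)=\frac12\mathbb B^d\times\{\gamma u\}$, so (1) holds.

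Put $\tau=\gamma^2/\Gamma^2$ and $S(w)=\frac12T(2w/\gamma)$, which is $\tau^{-1/2}$-Lipschitz. Define

$$
F(u,w)=\tfrac12\big(\tau(u-S(w)),\ w\big).
$$

This map is $1$-Lipschitz and bounded by $1$. If two points differ by $(\delta u,\delta w)$, then

$$
2\langle F(x)-F(x'),x-x'\rangle\ge\tau\|\delta u\|^2-\sqrt\tau\,\|\delta u\|\|\delta w\|+\|\delta w\|^2\ge\tfrac\tau2\|x-x'\|^2.
$$

So $F$ is $\tau/4$-strongly monotone.

Let $x$ be an $\epsilon$-solution. By (10), $\|w-\gamma u\|\le2\epsilon\sqrt B$. Testing the gap at $(S(w),\gamma u)\in K(x)$ gives

$$
\tau\|u-S(w)\|^2\le2\epsilon+\|w\|\,\|w-\gamma u\|\le3\epsilon\sqrt B.
$$

For $z=2w/\gamma$, these bounds and $\epsilon\sqrt B\le c_0\gamma^2$ yield

$$
\|z-T(z)\|\le\tfrac2\gamma\|w-\gamma u\|+2\|u-S(w)\|\le4c_0+2\Gamma\sqrt{3c_0}<\rho_0.
$$

One evaluation of $T$ simulates one evaluation of $F$. Lemma 6 and (9) complete the proof. ∎

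The same maps show that three features of Theorem 1 are necessary: monotonicity, the dependence on a dictionary, and the use of a gap function.

**Corollary 2.** For $n\ge C$, each of the following tasks requires $e^{cn}$ oracle calls in the worst case.

(i) Reaching gap $c\varsigma$ when $K(x)=\mathbb B$ and monotonicity is weakened to $\langle F(x)-F(x'),x-x'\rangle\ge-\varsigma\|x-x'\|^2$, for any given $\varsigma\in(0,\frac12]$.

(ii) Reaching gap $c$ with $F=0$ and a single constraint that satisfies Assumption 2 with $L=1$ and $\kappa\le C$.

(iii) Reaching distance $c$ from the solution set, with a strongly monotone operator and at most $n$ affine constraints.

*Proof.* For (i) and (ii), take $d=n$ and $X=\mathbb B$. In (i), let $F(x)=\varsigma(x-T(x))/\Gamma$. Testing at $y=T(x)$ gives $\operatorname{Gap}(x)\ge\varsigma\|x-T(x)\|^2/\Gamma$. In (ii), let $g(x,y)=\frac14\|y-T(x)\|^2$, so that $\operatorname{Gap}(x)\ge\frac14\|x-T(x)\|^2$.

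For (iii), use the instance of Theorem 3 with $\gamma=1$, $d=\lfloor n/2\rfloor$, and $\mathcal A$ the set of signed coordinate vectors. Every exact solution has $T(2w^*)=2w^*$. A point within distance $c$ of it has $\|T(2w)-2w\|\le2c(1+\Gamma)<\rho_0$.

In all three cases Lemma 6 applies. ∎

## 7 Conclusion

Monotone SQVIs with a dictionary of polynomial size can be solved to any fixed accuracy in polynomial time, for any fixed coupling strength. Up to a factor $(L/\epsilon)^{o(1)}$ in the exponent, their cost is that of searching a space of dimension $d_\star$. Thus condition (2) is not needed for a dimension-free rate. If it is simply dropped, however, no bound polynomial in both $m$ and $1/\epsilon$ is possible.

The method is enumerative and is not proposed as a practical solver. We do not know whether $\omega$ can be made polylogarithmic, or whether the sample bound can be reduced from $\epsilon^{-4-o(1)}$ to $\epsilon^{-2-o(1)}$.

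## Appendix

### A Stochastic Subproblems

**Proof of Lemma 3.** Let $y^*=J(\lambda,M,v)$. Starting from $y_1=v$, iterate

$$
y_{t+1}=\mathcal P_X\Big[y_t-\frac{\hat H_t+M(y_t-v)}{Mt}\Big],\qquad \hat H_t=\lambda_0G(y_t,\xi_t)+\sum_{j\ge1}\lambda_jH_j(y_t).
$$

By (5), $y^*$ is fixed by the noiseless update. Nonexpansiveness of the projection gives

$$
t\|y_{t+1}-y^*\|\le\big\|(t-1)(y_t-y^*)-M^{-1}(\hat H_t-H_\lambda(y^*))\big\|.
$$

Square and take expectations. The cross term is nonpositive by unbiasedness and monotonicity, so

$$
t^2\,\mathbb E\|y_{t+1}-y^*\|^2\le(t-1)^2\,\mathbb E\|y_t-y^*\|^2+(4+\nu^2)/M^2.
$$

Summing gives $\mathbb E\|y_{t+1}-y^*\|^2\le(4+\nu^2)/(M^2t)$. After $\lceil36(4+\nu^2)\beta^{-2}\rceil$ steps, Markov's inequality shows that the error is at most $\beta/(3M)$ with probability at least $3/4$.

We amplify this probability as in [20]. Make $q=\lceil8\log(2N/\delta)\rceil$ independent runs. Among their results, return the center of a smallest ball that is centered at a result and contains more than half of the results.

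By Hoeffding's inequality, more than half of the results are within $\beta/(3M)$ of $y^*$, except with probability $e^{-q/8}\le\delta/N$. In that case the chosen ball has radius at most $2\beta/(3M)$ and contains one of these accurate results. Its center is therefore within $\beta/M$ of $y^*$.

The union bound over the $N$ triples does not require independence, so all triples can use the same samples. To estimate $F(x)$, replace each run by a sample mean of the same length, whose mean square error is at most $\beta^2/36$. ∎

### B Hard Fixed Point Problems

**Proof of Lemma 6.** Let $\mathcal Q=[-d^{-1/2},d^{-1/2}]^d\subseteq\mathbb B^d$ and $\rho=\sigma/100$.

*Step 1: a code.* Draw $S=\lfloor\sigma^{-d/8}\rfloor$ independent uniform points of $\mathcal Q$. Since $\operatorname{vol}(\mathbb B^d)\le(2\pi e/d)^{d/2}$, a ball of radius $2\sigma$ has probability at most $(5\sigma)^d$. The unit ball of a subspace of dimension at most $3$ has a $\sigma$-net of size at most $(3/\sigma)^3$. A random point is therefore within $\sigma$ of such a subspace with probability at most

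$$
(3/\sigma)^3(5\sigma)^d\le\sigma^{3d/4-4}\le\sigma^{d/2}.
$$

There are fewer than $S^4\le\sigma^{-d/2}$ choices of one point and three others. Hence there is a set $\mathcal W\subseteq\mathcal Q$ of $S$ codewords, each farther than $\sigma$ from the span of any three others. Consequently,

$$
\Big\|\sum_j\alpha_jw_j\Big\|\ge\sigma\max_j|\alpha_j| \tag{A1}
$$

for every combination of at most four distinct codewords.

*Step 2: a path.* Let $N=\lfloor\sqrt S/10\rfloor$, and draw distinct $w_1,\dots,w_N\in\mathcal W$ uniformly at random. Define

$$
p(t)=\sum_{j=1}^N(1-|t-j|)_+\,w_j\quad(t\le N),\qquad p(t)=w_N\quad(t\ge N).
$$

This is the polygonal path through $0,w_1,\dots,w_N$, with $p(t)=0$ for $t\le0$. We claim that

$$
\|p(t)-p(t')\|\ge\tfrac\sigma3\min\{t-t',1\}\qquad(0\le t'<t\le N). \tag{A2}
$$

Write $p(t)-p(t')=\sum_i\alpha_iw_i$ and let $j=\lceil t\rceil$. If $t'\ge j-1$, then $\alpha_j=t-t'$. Otherwise $\alpha_j=t-j+1$ and $\alpha_j+\alpha_{j-1}=\min\{1,j-1-t'\}$, so $2\alpha_j+\alpha_{j-1}\ge\min\{1,t-t'\}$. In both cases (A1) gives (A2).

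*Step 3: a time coordinate near the path.* Let $\varrho(x)$ be the distance from $x$ to the path, attained at some $t_x\in[0,N]$. When $\varrho(x)<4\rho$, define

$$
\psi(x)=\min\Big\{t+\tfrac{12}\sigma\|x-p(t)\|:\ t\in[0,N],\ \|x-p(t)\|\le\sigma/8\Big\}.
$$

Every admissible $t$ has $\|p(t)-p(t_x)\|\le2\|x-p(t)\|\le\sigma/4$. By (A2), $|t-t_x|\le\frac6\sigma\|x-p(t)\|$. The objective is thus at least $t_x+\frac6\sigma\|x-p(t)\|$, while its value at $t_x$ is $t_x+\frac{12}\sigma\varrho(x)$. It follows that

$$
t_x\le\psi(x)\le t_x+\tfrac12, \tag{A3}
$$

and that every minimizer has $\|x-p(t)\|\le2\varrho(x)<8\rho$. Since $9\rho<\sigma/8$, a minimizer for $x$ remains admissible at all points within $\rho$ of $x$. Hence $\psi$ is locally $12/\sigma$-Lipschitz on $\{\varrho<4\rho\}$.

*Step 4: the map.* Let the function $a$ equal $1$ on $[0,\rho]$ and $-2$ on $[2\rho,\infty)$. Let the function $h$ equal $1$ on $[0,2\rho]$ and $0$ on $[3\rho,\infty)$. Interpolate both linearly. Define

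$$
T(x)=h(\varrho(x))\;p\big(\psi(x)+a(\varrho(x))\big)\quad\text{if }\varrho(x)<4\rho,\qquad T(x)=0\quad\text{otherwise}.
$$

Then $T$ takes values in $\mathcal Q$. Each coordinate of $p$ is bounded by $d^{-1/2}$ and is $2d^{-1/2}$-Lipschitz. So on $\{\varrho<4\rho\}$, each coordinate of $T$ is locally Lipschitz with constant

$$
\frac1{\sqrt d}\Big(\frac1\rho+2\Big(\frac{12}\sigma+\frac3\rho\Big)\Big)=\frac{724}{\sigma\sqrt d}.
$$

Since $T$ vanishes on $\{\varrho>3\rho\}$, the bound holds globally. This proves (a).

*Step 5: approximate fixed points lie near the last segment.* Suppose that $\|T(x)-x\|<\rho$.

First assume $\varrho(x)\ge\rho$. Then $T(x)$ is not on the path, which forces $2\rho<\varrho(x)<3\rho$ and $p(\psi(x)-2)\ne0$. By (A3), $t_x>1$. Let $j$ be an integer nearest to $t_x$. The coefficient of $w_j$ is at least $1/2$ in $p(t_x)$. It is zero in $T(x)$, because $\psi(x)-2\le j-1$. By (A1), $\|T(x)-x\|\ge\sigma/2-3\rho>\rho$, a contradiction.

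So $\varrho(x)<\rho$ and $T(x)=p(\min\{\psi(x)+1,N\})$. If $t_x\le N-1$, then (A2) and (A3) give $\|T(x)-x\|\ge\sigma/3-\rho>\rho$, again a contradiction. Therefore $x$ is within $\rho$ of the last segment $p([N-1,N])$.

*Step 6: the path must be followed.* Say that $x$ *sees* segment $j$ if it is within $\sigma/8$ of $p([j-1,j])$. Let $T_j$ be the map built in the same way from $w_1,\dots,w_j$ alone. If $x$ sees no segment with index above $j$, and $j+2\le N$, then

$$
T(x)=T_{j+2}(x). \tag{A4}
$$

Indeed, either both values are zero because $\varrho(x)\ge4\rho$, or the two constructions give the same $\varrho(x)$ and $\psi(x)$. In the second case, (A3) shows that both evaluate the path at a time at most $j+\frac32$.

Fix the random choices of the algorithm, and count its output as a final query. We may assume that it makes $q=\lfloor\sigma^{-d/32}\rfloor+1$ queries. Since $\sigma^{-d/32}\ge1000$ and $N\ge\sigma^{-d/16}/20$, we have $3q\le N$.

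Consider the simulated run in which the $l$-th query $x_l$ is answered by $T_{3l}$. Then $x_l$ depends only on $w_1,\dots,w_{3l-3}$. Given these, and for $j\ge3l-1$, the pair $(w_{j-1},w_j)$ is a uniform pair of distinct elements among at least $S/2$ unused codewords.

By (A1), two segments with four distinct codewords as endpoints are at distance at least $\sigma/2$. So any two segments between codewords that pass within $\sigma/8$ of $x_l$ share an endpoint. In particular, all such segments contain one of two fixed codewords. The probability that $x_l$ sees segment $j$ is therefore at most $8/S$.

By a union bound, except with probability $8qN/S<1/10$, no $x_l$ sees a segment with index at least $3l-1$. On this event, (A4) shows by induction that the real and simulated runs coincide. The output then does not see segment $N$, and by Step 5 it has $\|T(x_q)-x_q\|\ge\rho$. Averaging over the random choices of the algorithm proves (b). ∎
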